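# A sharp chordality threshold for inclusionwise maximal *k*-clubs

Claude

*Autonomous unpublished manuscript*

**Keywords:** *k*-club, *k*-clique, chordality, maximality testing, complexity dichotomy

## Abstract

A $k$-clique is a set of vertices at pairwise distance at most $k$ in a graph, and a $k$-club is a set inducing a subgraph of diameter at most $k$. For $k\ge2$ the $k$-club model is nonhereditary, and testing whether a $k$-club can be enlarged is NP-complete. We determine which lengths of induced cycles separate the two models. If a graph has no induced cycle of length between $k+3$ and $3k$, then its maximal $k$-clubs are exactly its maximal $k$-cliques. No length can be dropped from this range. In such graphs every nonmaximal $k$-club can be enlarged by one vertex, and maximal $k$-clubs can be recognized in polynomial time and listed with polynomial delay. This covers all graphs with no induced cycle longer than $k+2$. In contrast, on graphs with no induced cycle longer than $k+3$, maximality testing is NP-complete for every fixed $k\ge2$. On these graphs the $k$-clique number can also exceed the $k$-club number by a factor of order $n^{1/3}$, where $n$ is the number of vertices.

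## 1. Introduction

Let $G=(V,E)$ be a finite simple graph on $n$ vertices. We write $G[S]$ for the subgraph induced by $S\subseteq V$, $d_G(u,v)$ for the distance between $u$ and $v$, and $N_G^k(v)=\{u\in V: d_G(u,v)\le k\}$. The number of edges of a path or cycle $P$ is $|P|$, and $P[u,v]$ is the subpath of a path $P$ between $u$ and $v$. A *hole* is an induced cycle of length at least four. A graph is *$c$-chordal* if it has no hole longer than $c$.

Two distance-based relaxations of cliques originate in social network analysis [1–3].

**Definition 1.** A set $S\subseteq V$ is a *$k$-clique* if any two of its vertices are at distance at most $k$ in $G$.

**Definition 2.** A set $S\subseteq V$ is a *$k$-club* if any two of its vertices are at distance at most $k$ in $G[S]$.

Throughout, $k\ge2$, and "maximal" refers to inclusion. The $k$-cliques of $G$ are the cliques of the power graph $G^k$, in which distinct vertices at distance at most $k$ are adjacent. Let $\bar\omega_k(G)$ and $\widetilde\omega_k(G)$ be the largest sizes of a $k$-club and of a $k$-clique, and let $\chi_k^d(G)$ be the chromatic number of $G^k$. Then

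$$\bar\omega_k(G)\le\widetilde\omega_k(G)\le\chi_k^d(G).\tag{1}$$

A $k$-club is the more faithful model of a cohesive group, because its members reach each other without outside help. However, a subset of a $k$-club need not be a $k$-club, and enlarging a $k$-club may require adding many vertices at once. This article identifies the holes that cause the resulting difficulties.

### 1.1. Previous work and our contributions

The maximum $k$-club problem is NP-hard for every fixed $k$ [4,5], and it is NP-hard to approximate within $n^{1/2-\epsilon}$ [6]. Its behavior under structural restrictions is studied in [6–9].

Mahdavi Pajouh and Balasundaram [10] proved that deciding whether a given $k$-club lies in a larger one is already NP-complete. They also found a tractable case. If $G$ has no induced "asymmetric partitionable cycle" on $5$ to $2k+1$ vertices, then every $k$-clique inducing a connected subgraph is a $k$-club, and maximality can be tested one vertex at a time. This hypothesis excludes every hole of length $5$ to $2k+1$, along with many cycles that have chords. The same paper uses both upper bounds in (1) for branch-and-bound, and closes by asking for graph classes on which maximal and maximum $k$-clubs are tractable.

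The closest later work is by Golovach, Heggernes, Kratsch and Rafiey [7]. They showed that every maximal $k$-clique is a $k$-club in 4-chordal graphs and in AT-free graphs. In Mokken's terminology [3], every maximal $k$-clique of such a graph is a *$k$-clan*. They also showed that the maximum $k$-club problem remains NP-hard on 4-chordal graphs.

We prove that the relevant hole lengths are exactly $k+3,\dots,3k$. Excluding them makes maximal $k$-cliques and maximal $k$-clubs coincide, and allowing any one of them can destroy this property. We complement this with hardness at the first of these lengths. The outcome is the classification by chordality in Table 1.

**Table 1.** The class of $c$-chordal graphs, for fixed $k\ge2$.

| | $c\le k+2$ | $c\ge k+3$ |
|---|---|---|
| Maximal $k$-cliques are $k$-clubs | always | not always |
| A nonmaximal $k$-club extends by one vertex | always | not always |
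| Ratio $\widetilde\omega_k/\bar\omega_k$ | $1$ | can be $\Omega(n^{1/3})$ |
| Maximality testing | polynomial | NP-complete |

Section 2 proves the hardness result, on graphs for which the $k$-clique problem is trivial. Section 3 determines the exact range of hole lengths. This contains the 4-chordal theorem of [7] and, since AT-free graphs are 5-chordal, also the AT-free theorem for $k\ge3$. Section 3 further characterizes the graphs in which maximal $k$-cliques are $k$-clubs in every induced subgraph. Section 4 proves the one-vertex extension property for a class that also contains the tractable class of [10], and derives algorithms. Section 5 examines the bounds in (1), and Section 6 concludes.

## 2. NP-completeness of maximality testing on $(k+3)$-chordal graphs

In $k$-CLUB MAXIMALITY TESTING ($k$-CMT) the input is a graph $G$ with a $k$-club $D$. The question is whether some $k$-club of $G$ properly contains $D$.

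**Theorem 1.** *For every fixed $k\ge2$, $k$-CMT is NP-complete on $(k+3)$-chordal graphs $G$ for which $G^k$ is a complete graph minus a matching. On the same graphs, it is NP-complete to decide whether $\bar\omega_k(G)=\widetilde\omega_k(G)$.*

**Proof.** Both problems are in NP, since $\widetilde\omega_k$ is easily computed on these graphs. We reduce from MONOTONE SAT [11], in which each clause contains only positive or only negative literals. We may assume that the formula and its clauses are nonempty and that every variable occurs with both signs.

As in the reduction of [10], the vertices outside $D$ will force one another in cyclic order. The new task is to arrange this, together with conflicts between literals, without creating a long hole.

Indices $i,j$ are taken in $\mathbb Z_8$. Let $W_0$ and $T_0$ be the sets of positive literals and positive clauses, and let $W_4$ and $T_4$ be the negative ones. For each other $i$, let $W_i$ consist of one dummy literal, and let $T_i$ consist of one clause containing only that literal. Put $W=\bigcup_i W_i$. Write
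$$k=2\ell+\kappa,\qquad \ell\ge0,\quad \kappa\in\{2,3\}.$$

We first build a *skeleton* $\Gamma$ on the vertex set $W\cup\{x_0,\dots,x_7\}\cup Z$, where $Z$ is a set of auxiliary vertices. Each $W_i\cup\{x_i\}$ is a clique, and the remaining neighbors of $x_i$ form a clique inside $Z$. The edges between $x_i$ and $W_i$ are called *links*. A *$Z$-path* is a path that uses no link and has all its internal vertices in $Z$.

**Claim 1.** *For each $\kappa\in\{2,3\}$, a skeleton with the following properties can be built in polynomial time.*

- **(P1)** *Any two vertices are joined by a $Z$-path of length at most $\kappa+1$. Length at most $\kappa$ suffices unless they are complementary literals, or they are $w$ and $x_{i+1}$ with $w\in W_i$.*
- **(P2)** *Complementary literals are at distance greater than $\kappa$.*
- **(P3)** *If $w\in W_i$ and $w'\in W_{i+1}$, then $d_\Gamma(w,w')=\kappa-1$, and a $Z$-path attains this distance. Every path of length at most $\kappa$ from $w$ to $x_{i+1}$ ends with a link.*
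- **(P4)** *A cycle with no chords other than links has length at most $\kappa+3$ and contains at most one of $x_0,\dots,x_7$.*

**Proof.** The vertices $x_i$ are pairwise nonadjacent, so (P4) holds for triangles. When checking (P4), let $C$ be a cycle of length at least four with no chords other than links. If $x_i$ lies on $C$, then one of its neighbors on $C$ is in $W_i$ and the other is in $Z$.

*The case $\kappa=2$.* Let $O$ be the cycle $0,1,\dots,7$ with the chords $71,16,62,25,53$. It is a triangulated polygon, so it is chordal. The closed neighborhoods $\{7,0,1\}$ of $0$ and $\{3,4,5\}$ of $4$ are disjoint, and no edge joins them.

Let $\mathcal A$ be the family of sets $A\subseteq\mathbb Z_8$ that meet $\{0,4\}$ and induce a subgraph of $O$ of maximum degree at most one. Every pair $\{i,j\}$ lies in a member of $\mathcal A$: add $4$ if the pair avoids $\{3,4,5\}$, and add $0$ otherwise.

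Join $W_i$ completely to $W_j$ whenever $ij\in E(O)$. Let $Z$ be a clique with two kinds of vertices.

- For each $A\in\mathcal A$, a vertex $r_A$ is adjacent to $x_{i+1}$ for $i\in A$, and to all of $W_i$ for $i\notin A$.
- For each noncomplementary pair $w\in W_0$, $w'\in W_4$, a vertex $r_{ww'}$ is adjacent to $w$, $w'$ and the six dummy literals.

Every vertex has a neighbor in the clique $Z$. This gives the first assertion of (P1), and the second for pairs meeting $Z$. The other required pairs have common neighbors in $Z$.

- For $x_{i+1}$ and $x_{j+1}$, use $r_A$ with $i,j\in A$.
- For $w\in W_i$ and $x_{j+1}$ with $j\ne i$, use $r_{\{j,e\}}$ with $e\in\{0,4\}\setminus\{i\}$.
- For $w\in W_i$ and $w'\in W_j$ with $\{i,j\}\ne\{0,4\}$, use $r_{\{e\}}$ with $e\in\{0,4\}\setminus\{i,j\}$.
- For noncomplementary $w\in W_0$ and $w'\in W_4$, use $r_{ww'}$.

Complementary literals are nonadjacent and have no common neighbor, which is (P2). A vertex $w\in W_i$ is adjacent to all of $W_{i+1}$, but neither to $x_{i+1}$ nor to any neighbor of $x_{i+1}$ in $Z$. This gives (P3).

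For (P4), note that $\Gamma[W]$ is chordal, since it arises from $O$ by replacing vertices with cliques. Hence $C$ meets $Z$, in one vertex or in two consecutive vertices. In particular, $C$ contains at most two of the $x_i$. For $r\in Z$, let $F(r)$ be the set of nonneighbors of $r$ in $W$. Every component of $\Gamma[F(r)]$ is complete, so an induced path in $F(r)$ has at most two vertices.

Suppose $C$ contains distinct $x_i$ and $x_j$, with respective neighbors $r_A$ and $r_{A'}$ on $C$, possibly equal. The rest of $C$ is an induced path from $W_i$ to $W_j$ inside $F(r_A)\cap F(r_{A'})$. Therefore $ij\in E(O)$ and $i,j\in A\cap A'$. Since $r_A$ is adjacent to $x_i$, we also have $i-1\in A$. The degree condition on $A$ forces $j=i-1$. By symmetry $i=j-1$, which is impossible.

So $C$ contains at most one $x_i$. Choose $r\in Z$ on $C$, next to $x_i$ if there is one. Deleting $r$ and its two neighbors from $C$ leaves an induced path in $F(r)$. Hence $|C|\le5$.

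*The case $\kappa=3$.* Let $Z$ consist of vertices $b_i,c_i$ for $i\in\mathbb Z_8$ and $p_w$ for $w\in W_0\cup W_4$. There are no edges between different sets $W_i$. The only neighbor of $x_i$ in $Z$ is $b_i$. For $w\in W_i$, the set $\pi(w)$ of neighbors of $w$ in $Z$ consists of $c_i$, $c_{i+1}$ and, if it exists, $p_w$. All pairs in $Z$ are adjacent, except for:

- $b_i$ and $c_i$;
- $b_{i+1}$ and a vertex of $\pi(w)$, for $w\in W_i$;
- a vertex of $\pi(w)$ and a vertex of $\pi(w')$, for complementary $w,w'$.

Each vertex of $Z$ has at most two nonneighbors among the eight $b_i$. So $\Gamma[Z]$ has diameter two, and every other vertex has a neighbor in $Z$. This gives the first assertion of (P1), and the second for pairs meeting $Z$. The other required pairs are joined as follows.

- For $x_i$ and $x_j$, use the edge $b_ib_j$.
- For $w\in W_i$ and $x_j$ with $j\neq i+1$, one of $c_i,c_{i+1}$ is adjacent to $b_j$.
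- For $w\in W_i$ and $w'\in W_j$ with $\{i,j\}\neq\{0,4\}$, the sets $\{c_i,c_{i+1}\}$ and $\{c_j,c_{j+1}\}$ meet or are joined by an edge.
- For noncomplementary $w\in W_0$ and $w'\in W_4$, use the edge $p_wp_{w'}$.

The closed neighborhood of $w\in W_i$ is $W_i\cup\{x_i\}\cup\pi(w)$. For complementary literals these sets are disjoint and no edge joins them, which gives (P2). This set also contains neither $b_{i+1}$ nor a neighbor of $b_{i+1}$. Together with the common neighbor $c_{i+1}$ of $W_i$ and $W_{i+1}$, this gives (P3).

For (P4), observe that $\Gamma[Z]$ has no independent set of size three. Indeed, the nonneighbors of each $b_i$ in $Z$ form a clique, and the nonadjacent pairs of the third kind form a bipartite graph. So in $\Gamma[Z]$, induced paths have at most four vertices and holes have at most five. This settles the case that $C$ lies in $Z$.

If $C$ meets $W_i\cup\{x_i\}$, it does so in a subpath of at most three vertices, with a vertex of $Z$ on each side. If these two vertices of $Z$ are equal or adjacent, they complete $C$, and (P4) holds. Otherwise they are $b_i$ and $c_i$, the only nonadjacent pair among the neighbors of $W_i\cup\{x_i\}$ in $Z$. Since $c_i$ is adjacent to all of $W_i$, this part of $C$ then has the form $b_i,x_i,w,c_i$.

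Suppose $C$ has two such parts, with indices $i\ne j$. The edge $b_ib_j$ must belong to $C$, so $b_i$ is not adjacent to $c_j$. This means $i=j+1$. By symmetry $j=i+1$, which is impossible. Thus $C$ consists of $x_i$, $w$ and an induced path in $Z$, and $|C|\le6$. □

**Construction**

1. Start from $\Gamma$ and delete the links.
2. Replace each $w\in W$ by a path $w^0,\dots,w^\ell$. The vertex $w^\ell$ inherits the remaining edges of $w$. In $G$ we identify the literal $w$ with $w^0$.
3. Replace each $x_i$ by cliques $X_i^0,\dots,X_i^\ell$, with consecutive cliques completely joined. Here $X_i^0=T_i$, and the other cliques are single new vertices. Every vertex of $X_i^\ell$ inherits the edges from $x_i$ to $Z$.
4. Join $w\in W_i$ to $t\in T_i$ whenever $w\in t$.
5. Call the resulting graph $G$, and put $D=V(G)\setminus W$.

The objects created in Steps 2 and 3 are *legs*, and the superscripts are *levels*. The legs of $x_i$ and of the literals in $W_i$ form the $i$-th *arch*. Only vertices at level $\ell$ have neighbors outside their arch. Let $\rho:V(G)\to V(\Gamma)$ fix $Z$ and send each leg to the vertex it replaced.

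**Claim 2.** *$G$ is $(k+3)$-chordal.*

**Proof.** Let $C$ be a hole of $G$. Consider any $i$ such that $C$ meets $T_i$. It does so in a segment of one or two consecutive vertices. Let $N=X_i^1$ if $\ell\ge1$, and let $N$ be the set of neighbors of $x_i$ in $Z$ if $\ell=0$. Then $T_i\cup N$ is a clique, and the two vertices of $C$ next to the segment lie in $N\cup W_i$.

If both lie in $W_i$, then $C$ follows their legs to level $\ell$, where the legs are adjacent. Thus $|C|\le2\ell+4\le k+2$, and we are done. We may therefore assume that this happens for no $i$.

So one of the two vertices lies in $N$. A hole has at most two vertices in a clique, so the segment is a single vertex and its other neighbor is a literal $w$. Hence $C$ contains a path of length $2\ell+1$ from $X_i^\ell$ through $T_i$ to $w^\ell$. Call this path a *crossing*. Each arch has at most one crossing.

A vertex of $C$ at a level strictly between $0$ and $\ell$ has a neighbor on $C$ at the preceding level. If $\ell\ge1$, a literal on $C$ has a clause as a neighbor on $C$. Consequently, every vertex of $C$ at a level less than $\ell$ lies on a crossing.

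Replacing each crossing by the corresponding link therefore gives a cycle of $\Gamma$ with no chords other than links. By (P4), there is at most one crossing, and $|C|\le\kappa+3+2\ell=k+3$. □

**Claim 3.** *Let $S\subseteq W$. Two vertices of $D\cup S$ are at distance greater than $k$ in $G[D\cup S]$ if and only if*

a. *they are complementary literals, or*

b. *they are $w\in W_i$ and $t\in T_{i+1}$, where $t$ contains no literal of $S$.*

**Proof.** Each vertex of $D\cup S$ on a leg reaches level $\ell$ inside $D\cup S$ in at most $\ell$ steps. It needs at most $\ell-1$ steps unless its level is $0$. Two vertices on the same leg are at distance at most $\max\{\ell,1\}$. So (P1) gives distance at most $2\ell+\kappa=k$ for every pair, except possibly complementary literals and pairs $w\in W_i$, $t\in T_{i+1}$. In the latter case, if $t$ contains some $w'\in S$, then (P3) gives a path of length $k-1$ from $w$ to $w'$. One more edge reaches $t$.

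Conversely, $\rho$ maps each edge of $G$ to an edge or a vertex of $\Gamma$. A path between level $0$ vertices of different arches has at least $2\ell$ edges that change level, and $\rho$ collapses each of them. Such a path of length $s$ therefore projects to a walk of length at most $s-2\ell$. By (P2), complementary literals are at distance greater than $k$.

Now let $P$ be a path of length at most $k$ in $G[D\cup S]$ from $w\in W_i$ to $t\in T_{i+1}$. By (P3), its projection uses a link at $x_{i+1}$, so $P$ contains some $w'\in S\cap W_{i+1}$. Again by (P3), $|P[w,w']|\ge 2\ell+\kappa-1=k-1$. Hence $w'$ is adjacent to $t$, that is, $w'\in t$. □

Taking $S=\emptyset$ in Claim 3 shows that $D$ is a $k$-club. If the formula has a satisfying assignment, let $S$ consist of its true literals and the six dummy literals. Claim 3 shows that $D\cup S$ is a larger $k$-club.

Conversely, suppose $D\cup S$ is a $k$-club with $\emptyset\ne S\subseteq W$. If $S$ meets $W_i$, then by Claim 3 it meets every clause of $T_{i+1}$, and so it meets $W_{i+1}$. Going around $\mathbb Z_8$, we find that $S$ meets every clause. It contains no complementary pair, so the formula is satisfiable.

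Finally, let $\nu$ be the number of variables. Claim 3 with $S=W$ shows that the only nonedges of $G^k$ are the $\nu$ complementary pairs. Hence $\widetilde\omega_k(G)=\chi_k^d(G)=n-\nu$. A $k$-club of this size properly contains $D$, and the $k$-club built from a satisfying assignment has this size. So $\bar\omega_k(G)=\widetilde\omega_k(G)$ exactly when the formula is satisfiable, and Theorem 1 follows. □

## 3. Graphs in which every maximal *k*-clique is a *k*-club

**Definition 3.** A hole is *$k$-critical* if its length is at least $k+3$ and at most $3k$.

**Definition 4.** A graph $G$ has the *$k$-ball property* if, for every vertex $v$, any two vertices of $N_G^k(v)$ that are at distance at most $k$ in $G$ are also at distance at most $k$ in $G[N_G^k(v)]$.

When searching for a $k$-club containing $v$, one discards the vertices that are too far from $v$. The $k$-ball property says that doing so creates no new pair at distance greater than $k$.

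**Lemma 1.** *A graph with no $k$-critical hole has the $k$-ball property.*

**Proof.** Let $B=N_G^k(v)$. Suppose that $x,y\in B$ satisfy $d_G(x,y)\le k<d_{G[B]}(x,y)$. Among the $x$–$y$ paths of length at most $k$, choose $P$ with the fewest vertices outside $B$ and, subject to this, as short as possible. Then $P$ is induced and has an internal vertex $z\notin B$. Let $p$ and $q$ be the neighbors of $z$ on $P$, with $p$ on the side of $x$. Put $P_x=P[x,p]$ and $P_y=P[q,y]$.

Let $Q_x$ and $Q_y$ be shortest paths from $v$ to $x$ and to $y$. Both lie in $B$. Let $H$ be the subgraph induced by the vertices of $P_x$, $P_y$, $Q_x$ and $Q_y$. It is connected, does not contain $z$, and has fewer vertices outside $B$ than $P$ does. By the choice of $P$,

$$d_H(x,y)\ge k+1.\tag{2}$$

Since $d_G(v,z)\ge k+1$, every vertex $a$ of $Q_x$ satisfies

$$d_H(a,x)\le k-d_G(v,a)\le d_G(z,a)-1.\tag{3}$$

The same holds with $y$ in place of $x$. In particular, the only possible neighbors of $z$ on $Q_x$ and $Q_y$ are $x$ and $y$. As $P$ is induced, the neighbors of $z$ in $H$ are exactly the nonadjacent vertices $p$ and $q$.

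Let $J$ be a shortest $p$–$q$ path in $H$. Together with $z$ it forms a hole. The vertices of this hole lie on the closed walk formed by $P$, $Q_x$ and $Q_y$, so its length is at most $3k$. It is not $k$-critical, and therefore $|J|\le k$.

We claim that $J$ meets $Q_y$. Take an edge $ab$ of $J$ with $a\notin P_y$ and $b\in P_y$. Then $a\notin P_x$, because $P$ is induced. If $J$ avoids $Q_y$, then $a\in Q_x$, and (3) gives $d_H(x,a)\le|P[q,b]|+1$. Hence
$$d_H(x,y)\le|P[q,b]|+2+|P[b,y]|=|P_y|+2\le k,$$
contrary to (2). This proves the claim, and by symmetry $J$ also meets $Q_x$.

Now choose vertices $a\in Q_x$ and $b\in Q_y$ on $J$, possibly equal. They divide $J$ into $J[a,b]$ and two end segments, one ending at $a$ and one at $b$. Both ends of $J$ are adjacent to $z$. So by (3), the lengths of these segments are at least $d_H(x,a)$ and $d_H(b,y)$, respectively. It follows that
$$d_H(x,y)\le d_H(x,a)+|J[a,b]|+d_H(b,y)\le|J|\le k,$$
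again contrary to (2). □

**Lemma 2.** *If every induced subgraph of $G$ has the $k$-ball property, then every maximal $k$-clique of $G$ is a $k$-club.*

**Proof.** Let $K$ be a maximal $k$-clique. Choose a minimal set $S\supseteq K$ such that $K$ is a $k$-clique of $G[S]$. For $v\in K$, the set $N_{G[S]}^k(v)$ contains $K$. By the $k$-ball property, $K$ is a $k$-clique of the subgraph that this set induces. Minimality gives $N_{G[S]}^k(v)=S$.

Thus every vertex of $S$ is within distance $k$ of every vertex of $K$. Since $K$ is maximal, $S=K$. □

**Theorem 2.** *Let $k\ge2$, and let $\Lambda$ be any set of integers greater than three. The following are equivalent.*

a. *In every graph whose hole lengths all belong to $\Lambda$, the maximal $k$-clubs are exactly the maximal $k$-cliques.*

b. *$\Lambda$ contains none of $k+3,\dots,3k$.*

**Proof.** Assume (b). Having no $k$-critical hole is inherited by induced subgraphs. By Lemmas 1 and 2, every maximal $k$-clique is a $k$-club, and hence a maximal one. Conversely, a maximal $k$-club lies in a maximal $k$-clique. That $k$-clique is a $k$-club, so the two sets are equal.

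For the other direction, let $k+3\le\lambda\le3k$. We give a graph whose only hole has length $\lambda$ and which has a $k$-clique contained in no $k$-club.

If $\lambda\ge2k+2$, take the cycle of length $\lambda$ and three vertices dividing it into arcs of lengths $k$, $k$ and $\lambda-2k$. They form a $k$-clique. The whole cycle has diameter greater than $k$. Any other connected induced subgraph containing the three vertices is a path containing two of the arcs, so its length also exceeds $k$.

If $\lambda\le2k+1$, take a cycle of length $\lambda$ with consecutive vertices $x,z,y$. For even $\lambda$, let $o$ be the vertex opposite $z$. For odd $\lambda$, let $o$ be a new vertex adjacent to both ends of the edge opposite $z$. Attach at $o$ a path of length $k+1-\lceil\lambda/2\rceil\ge0$, and call its other end $v$. Then $d(v,x)=d(v,y)=k$ and $d(v,z)=k+1$, so $\{v,x,y\}$ is a $k$-clique. Every $x$–$y$ path avoiding $z$ has length at least $\lambda-2>k$. A $k$-club containing $x$ and $y$ therefore contains $z$, and cannot contain $v$. □

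Lemma 2 also gives an exact criterion for individual graphs, which involves only triples of vertices.

**Theorem 3.** *For every graph $G$ and every $k\ge2$, the following are equivalent.*

a. *In every induced subgraph of $G$, every maximal $k$-clique is a $k$-club.*

b. *In every induced subgraph of $G$ with at most $3k$ vertices, every $k$-clique of size three lies in a $k$-club of that subgraph.*

*In particular, for fixed $k$, the graphs satisfying (a) are defined by finitely many forbidden induced subgraphs and can be recognized in polynomial time.*

**Proof.** Every $k$-clique lies in a maximal one, so (a) implies (b).

Assume (b), and let $H$ be an induced subgraph of $G$. By Lemma 2, it suffices to show that every such $H$ has the $k$-ball property. Let $x,y\in N_H^k(v)$ with $d_H(x,y)\le k$. We may assume that $v,x,y$ are distinct. Three shortest paths joining them in $H$ cover at most $3k$ vertices, so (b) places $v,x,y$ in a $k$-club of $H$. This $k$-club lies in $N_H^k(v)$ and contains an $x$–$y$ path of length at most $k$. □

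## 4. Graphs with polynomial time algorithms for maximal *k*-clubs

Even in chordal graphs, a subset of a $k$-club need not be a $k$-club. However, the usual greedy algorithm for cliques needs only a weaker property, known as strong accessibility [12]: one can pass from a feasible set to any feasible superset by single insertions. The next theorem establishes this property for $k$-clubs.

**Theorem 4.** *Let $D\subsetneq D'$ be $k$-clubs of $G$, and suppose that $G[D']$ has no $k$-critical hole. Then $D\cup\{v\}$ is a $k$-club for some $v\in D'\setminus D$.*

**Proof.** We may assume that $D'$ is minimal among the $k$-clubs properly containing $D$, and that $G=G[D']$. Suppose that $D'\setminus D$ contains distinct vertices $v$ and $w$.

If $D\cup\{v\}$ were a $k$-clique of $G-w$, Theorem 2 would place it in a $k$-club of $G-w$. This would contradict minimality. The same argument applies with $v$ and $w$ exchanged. So there are $x,y\in D$ with

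$$d_{G-w}(v,x)\ge k+1,\qquad d_{G-v}(w,y)\ge k+1.\tag{4}$$

Let $\sigma\ge2k+2$ denote the sum of these two distances.

Take shortest paths in $G$: $M$ from $v$ to $w$, $P$ from $w$ to $x$, and $Q$ from $v$ to $y$. Since $G$ has diameter at most $k$, (4) shows that every shortest $v$–$x$ path contains $w$, and every shortest $w$–$y$ path contains $v$. Hence $M\cup P$ and $M\cup Q$ are shortest paths, so they are induced and have length at most $k$. In particular, each of $M,P,Q$ has length between $1$ and $k-1$.

Let $R$ be an $x$–$y$ path of length at most $k$ in $G[D]$. Let $H$ be the subgraph induced by the vertices of $P-w$, $Q-v$ and $R$. It is connected, contains neither $v$ nor $w$, and contains a neighbor of each.

No internal vertex of $M$ lies in $H$ or has a neighbor in $H$. For $P-w$ and $Q-v$, this holds because $M\cup P$ and $M\cup Q$ are induced paths. Suppose an internal vertex of $M$ were equal or adjacent to a vertex of $R$. Switching from $M$ to $R$ at that point would give a $v$–$x$ walk avoiding $w$ and a $w$–$y$ walk avoiding $v$. Then $\sigma\le|M|+2+|R|\le2k+1$, a contradiction.

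Let $J$ be a shortest $v$–$w$ path among those whose interior is nonempty and lies in $H$. Its only possible chord is $vw$, and if that edge exists, it is $M$. Thus $M\cup J$ is an induced cycle. Its length is at most $|M|+|P|+|Q|+|R|\le3k$.

Suppose $J$ avoids $R$. Since $v$ has no neighbor in $P-w$, and $w$ has none in $Q-v$, the interior of $J$ starts outside $P-w$ and ends inside it. So $J$ has an edge $ab$ with $a\in Q-v$ and $b\in P-w$. Then
$$\sigma\le\bigl(|Q[v,a]|+1+|P[b,x]|\bigr)+\bigl(|P[w,b]|+1+|Q[a,y]|\bigr)=|P|+|Q|+2\le2k,$$
a contradiction.

Hence $J$ contains a vertex $r$ of $R$, and
$$2k+2\le\sigma\le\bigl(|J[v,r]|+|R[r,x]|\bigr)+\bigl(|J[w,r]|+|R[r,y]|\bigr)\le|J|+k.$$
Therefore $|M|+|J|\ge k+3$, and $M\cup J$ is a $k$-critical hole. This contradiction shows that $|D'\setminus D|=1$. □

The lower end of the range cannot be raised. In a cycle of length $k+3$, any $k+1$ consecutive vertices form a $k$-club, and the only larger $k$-club containing them is the whole cycle.

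**Corollary 1.** *If no $k$-club of $G$ contains a $k$-critical hole, then a $k$-club of $G$ is maximal if and only if no single vertex can be added to it to give a $k$-club.*

This hypothesis holds whenever every connected $k$-clique is a $k$-club, and hence throughout the tractable class of [10]. Indeed, $k+2$ consecutive vertices of a $k$-critical hole inside a $k$-club would form a connected $k$-clique inducing a path of length $k+1$. The inclusion is strict for every $k$. For example, adding a universal vertex to a path of length $k+1$ gives a chordal graph in which that path is a connected $k$-clique but not a $k$-club.

**Corollary 2.** *On graphs with no $k$-critical hole, the following hold even when $k$ is part of the input.*

a. *Maximality of a $k$-club can be tested in polynomial time.*

b. *Given disjoint sets $F^1,F^0\subseteq V$, some $k$-club contains $F^1$ and avoids $F^0$ if and only if $F^1$ is a $k$-clique of $G-F^0$. Such a $k$-club can be found in polynomial time.*

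c. *The maximal $k$-clubs can be listed with polynomial delay.*

**Proof.** Part (a) follows from Corollary 1. In (b), the condition is clearly necessary. If it holds, extend $F^1$ greedily to a maximal $k$-clique of $G-F^0$ and apply Theorem 2. For (c), Theorem 2 reduces the task to listing the maximal cliques of $G^k$, which can be done with polynomial delay [13]. □

Combining Corollary 2 with Theorem 1 gives the dichotomy.

**Corollary 3.** *For fixed $k\ge2$ and $c\ge3$, $k$-CMT on $c$-chordal graphs is solvable in polynomial time if $c\le k+2$, and is NP-complete if $c\ge k+3$.*

The branch-and-bound algorithm of [10] requires its fixed vertices to form a $k$-clique in the current graph, as a necessary condition for feasibility. By Corollary 2(b), this condition is also sufficient when there is no $k$-critical hole.

## 5. Quality of the upper bounds on the *k*-club number

The $k$-clique number is the upper bound used in [4], and [10] uses both it and $\chi_k^d$. The first bound is exact up to chordality $k+2$. At chordality $k+3$, both can be too large by a polynomial factor.

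**Theorem 5.** *Let $k\ge2$ be fixed. Every graph with no $k$-critical hole satisfies $\bar\omega_k=\widetilde\omega_k$. On the other hand, there are arbitrarily large $(k+3)$-chordal graphs with*
$$\widetilde\omega_k=n-O(n^{2/3})\qquad\text{and}\qquad\bar\omega_k=O(n^{2/3}).$$

**Proof.** The first statement follows from Theorem 2. For the second, let $q$ be a prime and $h=\lfloor k/2\rfloor$. Partition the points of the affine plane $\mathbb F_q^2$ into its $q$ vertical lines, called *columns*. We define a graph on a set $Z$ of $q^2$ vertices, and a clique $\pi(a)\subseteq Z$ for each point $a$.

- If $k$ is even, $Z$ is a clique whose vertices are the nonvertical lines, and $\pi(a)$ is the set of those through $a$.
- If $k$ is odd, $Z$ has one vertex $c_a$ for each point $a$, and $\pi(a)=\{c_a\}$. The vertices $c_a$ and $c_b$ are adjacent when $a$ and $b$ lie in different columns.

For each point $a$, add a clique $L_a^0$ of $q$ new vertices, called *tips*, and new singletons $L_a^1,\dots,L_a^{h-1}$. Put $L_a^h=\pi(a)$, and join $L_a^j$ completely to $L_a^{j+1}$ for $0\le j<h$. For each column $i$, add a vertex $z_i$ adjacent to all tips of that column. The resulting graph $G$ has $q^3$ tips and $hq^2+q$ other vertices.

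Tips in the same column are at distance at most two. Tips in different columns are joined through $Z$ by a path of length $k$. Hence $\widetilde\omega_k(G)\ge q^3$.

Let $a\ne b$ lie in column $i$. The sets $\pi(a)$ and $\pi(b)$ are disjoint, and for odd $k$ no edge joins them. So $L_a^0$ and $L_b^0$ are at distance at least $k+1$ in $G-z_i$.

Next consider a path from $z_i$ to a tip of another column. It takes at least $h+1$ steps to reach $Z$, and at least $h$ steps after its last vertex in $Z$. For odd $k$, its first and last vertices in $Z$ belong to different columns and are therefore distinct. In both cases its length is at least $k+1$.

Consequently, a $k$-club containing tips of two different points of column $i$ contains $z_i$, and no tip of any other column. Every other $k$-club contains tips of at most one point in each column. Either way it has at most $q^2$ tips, so $\bar\omega_k(G)\le(h+1)q^2+q$.

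It remains to bound the holes. Suppose first that a hole avoids every $z_i$ but is not contained in $Z$. Choose a vertex of the hole in some $L_a^j$ with $j<h$ as small as possible. Both its neighbors on the hole lie in the clique $L_a^j\cup L_a^{j+1}$, which is impossible. So a hole avoiding every $z_i$ lies in $Z$, where it can only have length four.

A hole through $z_i$ enters $L_a^0$ and $L_b^0$ for distinct points $a,b$ of column $i$. It then continues level by level to $\pi(a)$ and $\pi(b)$, which accounts for $2h+2$ edges. For even $k$, the two vertices reached are adjacent, so the length is $2h+3=k+3$. For odd $k$, the vertex following $c_a$ lies in $Z$ and is also adjacent to $c_b$, so the length is $2h+4=k+3$. □

## 6. Conclusion

Holes of length $k+3$ to $3k$ are what separate maximal $k$-clubs from maximal $k$-cliques. Without them the two families coincide, $k$-clubs can be grown one vertex at a time, and the $k$-clique bound is exact. Raising the chordality from $k+2$ to $k+3$ makes maximality testing NP-complete and allows a polynomial gap in that bound. This answers the question of [10] on maximal $k$-clubs for every class defined by a chordality bound, as far as testing maximality is concerned. For maximum $k$-clubs, Theorem 2 gives an exact reduction to the maximum clique problem on $G^k$ when there is no $k$-critical hole, although the problem remains NP-hard there [7].

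Theorem 2 covers arbitrary sets of hole lengths, whereas our complexity dichotomy covers chordality bounds only. Maximality testing may remain tractable when some $k$-critical lengths are allowed and some shorter lengths are excluded. A first case to settle is $k=2$ on graphs with no hole of length five. We also do not know whether the exponent $2/3$ in Theorem 5 is best possible.
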